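# Optimal LMO-based Methods for Escaping Saddle Points in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods built on a linear minimization oracle (LMO), such as Muon and sign descent, reach an $\epsilon$-stationary point with $O(\epsilon^{-3})$ samples when their momentum is corrected by Hessian-vector products. That point may be a saddle. We determine how many samples a matrix-free method needs in order to also exclude curvature below $-\gamma$, measured in the same norm. For small tolerances and up to logarithms, the answer is
$$\epsilon^{-3}+\tau^2\gamma^{-5},$$
where $\tau$ is the type-2 constant of the norm. The upper bound holds for every norm. The lower bound holds on the $\ell_2$-sum of many copies of any norm, for all randomized methods. The factor $\tau^2$ disappears if Hessians may be formed, so it is the statistical price of being matrix-free. For the $\ell_\infty$ and spectral norms, a second method attains $\tilde O(\epsilon^{-3}+\gamma^{-5})$ with one product per sample.

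## 1 Introduction

LMO-based optimizers such as Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) step in a norm chosen to fit the problem. Khirirat et al. (2025) equipped them with Hessian-corrected momentum and proved an $O(1/K^{1/3})$ rate in an arbitrary norm. There, second-order information serves only to estimate gradients.

The other classical use of second-order information is to leave saddle points. In the Euclidean norm this adds $\tilde O(\gamma^{-5})$ samples (Arjevani et al., 2020; Chen et al., 2026). Transferring that bound by norm equivalence multiplies it by $\varrho^6$, where $\varrho$ is the ratio of the equivalence constants. The loss is $d^3$ for sign descent in dimension $d$, and $r^3$ for Muon on $r\times r$ matrices.

We identify the unavoidable part of this loss. It is the squared type-2 constant, which is logarithmic for sign descent and Muon, and polynomial for $\ell_1$ and nuclear-norm blocks.

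## 2 Contributions

First, we give a matrix-free LMO-based method for every norm whose leading sample complexity is $\tilde O(\epsilon^{-3}+\tau^2\gamma^{-5})$. It learns the covariance of a Gaussian step from Hessians at random nearby points.

Second, for smooth norms, including the $\ell_\infty$ and spectral norms, we give a method that uses each sample once. No term of its complexity is polynomial in $d$ or $\varrho$.

Third, we prove that the factor $\tau^2$ is necessary. To our knowledge, these are the first matching bounds for stochastic second-order stationarity beyond the Euclidean norm.

| Result | Leading sample complexity | Curvature | Norm |
|---|---|---|---|
| Khirirat et al. (2025) | $O(\epsilon^{-3})$ | No | Arbitrary |
| Arjevani et al. (2020) | $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ | Yes | Euclidean |
| Wu et al., reported in Chen et al. (2026) | $\tilde\Theta(\epsilon^{-3}+\gamma^{-5})$ | Yes | Euclidean |
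| **NEW** (Theorem 1) | $\tilde O(\epsilon^{-3}+\tau^2\gamma^{-5})$ | Yes | Arbitrary |
| **NEW** (Theorem 2), one product per sample | $\tilde O(\epsilon^{-3}+\gamma^{-5})$ | Yes | $\ell_\infty$, spectral |
| **NEW** (Theorem 3) | $\tilde\Omega(\tau^2\gamma^{-5})$ | Yes | $\ell_2$-sums of any norm |

## 3 Related Works

**Second-order momentum.** Hessian corrections appear in Salehkaleybar et al. (2022) and Tran and Cutkosky (2022). The former evaluate the Hessian at a uniform point of the step. Our first escape routine is an analogue for covariances of this device, and of the online-to-nonconvex conversion of Cutkosky et al. (2023). It uses matrix multiplicative weights (Arora and Kale, 2007) and spectral truncation (Minsker, 2018).

**Saddle points.** We borrow the random interleaving of gradient and curvature steps from Arjevani et al. (2020). Our dyadic gradient estimator follows Chen et al. (2026), who credit it to Wu et al. Long et al. (2026) study how the dynamics of Muon itself leaves a saddle. Bhattiprolu et al. (2021) relate type 2 to the approximability of explicitly given quadratic programs over a unit ball.

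**Lower bounds.** We build on the chains of Carmon et al. (2020) and Arjevani et al. (2023). We hide one non-Gaussian direction in each link, in the spirit of Diakonikolas et al. (2017). Simchowitz et al. (2018) prove matrix-vector lower bounds for a different planted model.

## 4 Problem Formulation

We minimize $f(x)=\mathbb E_\xi f_\xi(x)$ over $\mathbb R^d$, equipped with a norm $\|\cdot\|$ whose dual is $\|\cdot\|_\star$. The Euclidean norm $|\cdot|$ is scaled so that
$$|x|\le\|x\|\le\varrho|x|.$$
For matrices, $\|A\|_2$ is the Euclidean operator norm and $\|A\|_{\rm op}=\max_{\|u\|\le1}\|Au\|_\star$. Thus $\|g\|_\star\le|g|\le\varrho\|g\|_\star$ and $\|A\|_{\rm op}\le\|A\|_2\le\varrho^2\|A\|_{\rm op}$. In the notation of Khirirat et al. (2025), $\varrho=\bar\rho/\underline\rho$, and the scaling absorbs $\bar\rho$ into the noise levels.

**Assumption 1.** Stochastic gradients and Hessians are unbiased, with $\mathbb E|\nabla f_\xi(x)-\nabla f(x)|^2\le\sigma_g^2$ and $\mathbb E\|\nabla^2f_\xi(x)-\nabla^2f(x)\|_2^2\le\sigma_H^2$.

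**Assumption 2.** $f(x_0)-\inf f\le\Delta$.

**Assumption 3.** $\|\nabla^2f(x)\|_{\rm op}\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le M\|x-y\|$.

A method *succeeds* if, with probability at least $2/3$, its output satisfies
$$\|\nabla f(x)\|_\star\le\epsilon,\qquad \operatorname{curv}(x):=\min_{\|u\|\le1}u^\top\nabla^2f(x)u\ge-\gamma .$$

Each *sample* is drawn at one point $x$ chosen by the method, and returns $\nabla f_\xi(x)$. At any later time, the method may request products $\nabla^2f_\xi(x)u$ for this pair $(\xi,x)$. A *call* is a sample or a product.

The *type-2 constant* $\tau\in[1,\varrho]$ is the least number such that
$$\mathbb E\Big\|\sum_ig_ix_i\Big\|^2\le\tau^2\sum_i\|x_i\|^2$$
for all vectors $x_i$ and independent standard Gaussians $g_i$.

A norm is *$\kappa$-smooth* if there is a convex, 2-homogeneous $\psi\ge\frac12\|\cdot\|^2$ that is $C^2$ off the origin and has $\|\nabla^2\psi\|_{\rm op}\le\kappa$. The spectral norm has $\kappa=O(\log 2d)$: take half the squared Schatten-$p$ norm with an even $p\asymp\log 2d$ (Ball et al., 1994). The same holds for $\ell_\infty$ and for layer-wise maxima of spectral norms, which are its restrictions to block-diagonal matrices.

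## 5 LMO-based Methods with Escape Steps

An *escape routine* with gain $\Gamma$ and spread $\varsigma$ maps $x$ to a mean-zero step $z$ with
$$\mathbb Ef(x+z)\le f(x)-\Gamma\,\mathbf 1\{\operatorname{curv}(x)<-\gamma\}+\Gamma/100. \tag{1}$$
We also require $\mathbb E\|\sum z\|^2\le\varsigma^2\,\mathbb E\nu$ for the outputs of any bounded number $\nu$ of adaptive invocations.

> **Algorithm 1** (LMO-based method with escape steps)
>
> Set $\eta=\min\{\frac{\epsilon}{100L},\frac{\Gamma}{2\epsilon}\}$, $p=\frac{\eta\epsilon}\Gamma$, $K=\lceil\frac{100\Delta}{\eta\epsilon}\rceil$, $n_0=\lceil\frac{C\sigma_g^2}{\epsilon^2}\rceil$ and $A=C\log^2(2K)\frac{\sigma_H^2+M\epsilon}{\epsilon^2}$.
>
> For $k=0,\dots,K-1$:
> 1. If $k>0$, let $k'$ be $k$ minus the largest power of two dividing $k$. Put $s=x_k-x_{k'}$ and $n_k=\max\{1,\lceil A\|s\|^2\rceil\}$.
> 2. If $k=0$ or $n_k>n_0$, let $m_k$ average $n_0$ stochastic gradients at $x_k$. Otherwise set $m_k=m_{k'}+\frac1{n_k}\sum_{i=1}^{n_k}\nabla^2f_{\xi_i}(x_{k'}+\frac i{n_k}s)\,s$.
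> 3. With probability $p$, set $x_{k+1}=x_k+\mathrm{Escape}(x_k)$. Otherwise set $x_{k+1}=x_k+\operatorname{argmin}_{\|u\|\le\eta}\langle m_k,u\rangle$.
>
> Return $x_k$ for a uniform $k<K$.

The first escape routine uses the set $\mathcal K=\operatorname{conv}\{uu^\top:\|u\|\le1\}$ and a $C^2$ function $\phi$ with
$$\tfrac12\|u\|^2\le\phi(u)\le\|u\|^2+\tfrac12,\qquad 0\preceq\nabla^2\phi\preceq2\varrho^2I .$$
To obtain $\phi$, convolve $\min_v\{\|v\|^2+\varrho^2|u-v|^2\}$ with a narrow Gaussian. Below, $\operatorname{clip}$ truncates eigenvalues to $[-1,1]$.

> **Algorithm 2** (Escape from $x$ by covariance learning)
>
> Set $a=\frac{\gamma}{4M\tau}$, $\lambda=\frac\gamma{16\tau^2}$, $\alpha=\frac{c\gamma}{\sigma_H^2+\varrho^6L\gamma}$, $T=\lceil\frac{C\log 2d}{\alpha\gamma}\rceil$ and $W_1=0$.
>
> For $t=1,\dots,T$:
> 1. Draw $u_t\sim\mathcal N(0,S_t)$, where $S_t$ is a matrix-free approximation of $P_t=e^{W_t}/(1+\operatorname{tr}e^{W_t})$.
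> 2. Draw $\hat u_t\sim\mathcal N(0,\hat S_t)$, where $\hat S_t\in\mathcal K$ is chosen by an online learner with gains $\langle D_t,\cdot\rangle$.
> 3. Draw $b_t\sim\mathcal U(0,1)$. Put $y_t=x+a\sqrt{b_t}\,u_t$ and $D_t=\frac12\nabla^2\phi(\sqrt{b_t}\,u_t+\sqrt{1-b_t}\,\hat u_t)$.
> 4. Draw one sample at $y_t$, and set $W_{t+1}=W_t-\operatorname{clip}\big(\alpha(\nabla^2f_{\xi_t}(y_t)+\lambda D_t)\big)$.
>
> Return $au_t$ for a uniform $t$.

In both theorems below, assume $\epsilon\le\sigma_g$, $\gamma\le L$ and $\gamma^3\le\Delta M^2$. Write
$$N_1=\frac{\Delta\sigma_g(\sigma_H+\sqrt{M\epsilon})}{\epsilon^3}+\frac{\sigma_g^2+\Delta L}{\epsilon^2},\qquad N_2=\frac L\gamma+\frac{\gamma^2(\sigma_H^2+M\epsilon)}{M^2\epsilon^2}.$$

**Theorem 1 (Every norm).** *Under Assumptions 1–3, Algorithm 1 with Algorithm 2 succeeds using*
$$\tilde O\left(N_1+\tau^2\,\frac{\Delta M^2}{\gamma^3}\Big(\frac{\sigma_H^2}{\gamma^2}+\varrho^6N_2\Big)\right)$$
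*samples. Its number of calls is polynomial in $\varrho$, $\log d$, $1/\epsilon$, $1/\gamma$ and the problem parameters.*

**Theorem 2 (One product per sample).** *Under Assumptions 1–3, if the norm is $\kappa$-smooth, then Algorithm 1 with the routine of Appendix D succeeds using*
$$\tilde O\left(N_1+\kappa^5\,\frac{\Delta M^2}{\gamma^3}\Big(\frac{\sigma_H^2}{\gamma^2}+N_2\Big)\right)$$
*samples. Each sample is used for one gradient or one product.*

The terms containing $N_2$ are of lower order, since for fixed parameters
$$\gamma^{-3}N_2=O(\gamma^{-4}+\epsilon^{-8/3}). \tag{2}$$
For the $\ell_\infty$ and spectral norms and $\gamma=\sqrt{M\epsilon}$, Theorem 2 gives $\tilde O(\epsilon^{-3})$ calls. Second-order stationarity therefore comes at the rate previously known for first-order stationarity. Theorem 2 needs only the weaker noise bound $\mathbb E(\nabla^2f_\xi-\nabla^2f)^2\preceq\sigma_H^2I$ of Khirirat et al. (2025).

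The exponent of $\tau$ in Theorem 1 comes from sampling away from $x$. A direction of curvature $-\gamma/\tau^2$ at $x$ guarantees a decrease of only $\gamma^3/(M^2\tau^6)$. A direction of curvature $-\gamma$, however, stays negative on a ball of radius about $\gamma/M$. Algorithm 2 competes with that direction without locating it, and gains about $\gamma^3/(M^2\tau^2)$.

## 6 Lower Bound

For a normed space $Y=(\mathbb R^{d_0},\|\cdot\|_Y)$, let $Y^n$ carry the norm $\|x\|^2=\sum_{b=1}^n\|x_b\|_Y^2$. This space has the same type-2 constant as $Y$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that every $Y$ has a Euclidean structure, with $\varrho\le\sqrt{2d_0}$, for which the following holds. Suppose*
$$\gamma\le cL,\quad\gamma^3\le c\Delta M^2,\quad\gamma\sigma_H\le cM\sigma_g,\quad n^c\ge C\Big(d_0+\frac{\Delta M^2}{\gamma^3}+\frac{\epsilon M}{\gamma^2}\Big).$$
*Any randomized method on $Y^n$ that makes at most $n^c$ calls and succeeds under Assumptions 1–3 needs a sample budget of at least*
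$$\frac{c\,\tau^2}{\log^4(2d_0)}\cdot\frac{\Delta M^2}{\gamma^3}\Big(1+\frac{\sigma_H^2}{\gamma^2}\Big).$$

For $\ell_p^m$ and the $m\times m$ Schatten-$p$ norm with $p\le2$, the usual Euclidean structure works and $\tau^2\asymp m^{2/p-1}$.

**Corollary 4.** *Fix positive $\Delta,L,M,\sigma_g,\sigma_H$, and let $Y$ and $c$ be as in Theorem 3. Let $\epsilon,\gamma\le d_0^{-C}$ be sufficiently small and let $n\ge(\epsilon\gamma)^{-C}$. Among methods on $Y^n$ making at most $n^c$ calls, the optimal sample complexity is*
$$\tilde\Theta(\epsilon^{-3}+\tau^2\gamma^{-5}).$$
*Without the limit on calls, $\tilde O(\epsilon^{-3}+\gamma^{-5})$ samples suffice.*

**Extension to Muon geometry.** Split a wide matrix into $r\times r$ blocks $X_b$, and put $y_b=\operatorname{tr}X_b/r$. Then $|y|\le|X|\le\|X\|$, with equality for $X=y^\top\otimes I$. Euclidean lower bounds therefore transfer to functions of $y$. Hence Theorem 2 is optimal up to logarithms for the spectral norm on sufficiently wide matrices.

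## 7 Conclusion

The squared type-2 constant determines what matrix-free methods pay to exclude saddle points. The results have three limitations:

- Theorem 1 bounds oracle use rather than running time, and its call count and lower-order terms are polynomial in $\varrho$. Theorem 2 removes this dependence on $\varrho$ only for smooth norms.
- The lower bound concerns sums of many blocks, not a single block of fixed dimension.
- We assume standard smoothness and do not treat the relaxed conditions of Khirirat et al. (2025).

## References

- Arjevani, Carmon, Duchi, Foster, Sekhari, Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
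- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Bhattiprolu, Lee, Naor (2021). A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, Wu, Zhang, Zhang, Zheng, Fang, Li, Lin (2026). Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks.
- Khirirat, Sadiev, Demidovich, Richtárik (2025). Better LMO-based momentum methods with second-order information. arXiv:2512.13227.
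- Long, Gu, Xie (2026). Dimension-free saddle-point escape in Muon. arXiv:2605.09331.
- Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*
- Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.
- Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge.
- Salehkaleybar et al. (2022). Momentum-based policy gradient with second-order information. arXiv:2205.08253.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Tran, Cutkosky (2022). Better SGD using second-order momentum. *NeurIPS*.

## A Notations

The letters $c$ and $C$ denote small and large absolute constants. Tildes hide powers of logarithms of the dimension, $\varrho$ and the problem parameters. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, use $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms, and put $\|v\|_{L^2}=(\mathbb E|v|^2)^{1/2}$. Other symbols are local to each proof.

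## B Useful Lemmas

**Lemma 1.** *Suppose the escape routine has gain $\Gamma\le\Delta$ and spread $\varsigma$, and uses $N_e\ge1$ samples. Then Algorithm 1 succeeds within*
$$\tilde O\Big(N_1+\frac\Delta\Gamma\Big(N_e+\frac{\varsigma^2(\sigma_H^2+M\epsilon)}{\epsilon^2}\Big)\Big)$$
*samples.*

*Proof.* Each $m_k$ consists of one gradient average and at most $J=\lceil\log_2 2K\rceil$ corrections. The average has expected error at most $\epsilon/400$. A correction adds at most $\sigma_H\|s\|/\sqrt{n_k}+M\|s\|^2/n_k\le\epsilon/(400J)$. Hence $\mathbb E\|m_k-\nabla f(x_k)\|_\star\le\epsilon/200$.

An LMO step changes $f$ by at most $-\eta\|\nabla f(x_k)\|_\star+2\eta\|m_k-\nabla f(x_k)\|_\star+L\eta^2/2$. Combine this with (1), use $p\le\frac12$ and $p\Gamma=\eta\epsilon$, and telescope:
$$\frac1K\sum_{k<K}\Big(\frac{\mathbb E\|\nabla f(x_k)\|_\star}{2\epsilon}+\Pr[\operatorname{curv}(x_k)<-\gamma]\Big)\le0.035 .$$
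The failure probability is thus at most $0.07$.

If $k-k'=2^j$, then $s$ is a vector of norm at most $2^j\eta$ plus a sum of escape steps with second moment at most $2^jp\varsigma^2$. The expected cost of $m_k$ is therefore at most
$$1+\mathbb E\min\{A\|s\|^2,n_0\}\le1+2^j\big(\eta\sqrt{2An_0}+2Ap\varsigma^2\big).$$
There are at most $K/2^j$ such indices. Sum over $j$, using $K\eta=O(\Delta/\epsilon)$, $Kp=O(\Delta/\Gamma)$ and $K=O(\Delta L/\epsilon^2+\Delta/\Gamma)$. This gives the bound in expectation. Stopping at ten times that bound adds $0.1$ to the failure probability. ∎

The next lemma is a standard argument from the theory of weak cotype 2.

**Lemma 2.** *There are $m\le d_0$, a linear map $V:\mathbb R^m\to Y^\star$ and a number $w\in[1,\sqrt{2m}]$ such that*
$$\|Va\|_\star\le|a|,\qquad\|Ve_j\|_\star\ge2^{-1/2},\qquad\mathbb E\|Vg\|_\star^2=\frac m{w^2},\qquad w\ge\frac{c\tau}{\log^2(2d_0)} .$$

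*Proof.* By Pisier's $K$-convexity bound (Pisier, 1989), $\tau$ is at most $C\log 2d_0$ times the Gaussian cotype-2 constant of $Y^\star$. So some $U:\mathbb R^s\to Y^\star$ has $\mathbb E\|Ug\|_\star^2=1$ and $(\sum_j\|Ue_j\|_\star^2)^{1/2}\ge c\tau/\log 2d_0$.

Let $a_k=\min\{\|U|_F\|:\operatorname{codim}F<k\}$, which vanishes for $k>d_0$. Put $\omega=\max_k\sqrt k\,a_k$. Let $F_i$ attain $a_{2^i}$, let $G_r=\bigcap_{i\le r}F_i$, and let $\Pi_r$ project onto $G_r\ominus G_{r+1}$. Then $\operatorname{rank}\Pi_r<2^{r+1}$ and $U=\sum_{r\le\log_2d_0}U\Pi_r$. Therefore
$$\Big(\sum_j\|Ue_j\|_\star^2\Big)^{1/2}\le\sum_ra_{2^r}2^{(r+1)/2}\le C\omega\log 2d_0 .$$

Let $k$ attain $\omega$ and put $m=\lceil k/2\rceil$, so $a_m\le\sqrt2a_k$. In a subspace attaining $a_m$, greedily choose orthonormal $f_1,\dots,f_m$ with $\|Uf_j\|_\star\ge a_k$. This is possible because the codimension never exceeds $2m-2<k$. Set $Ve_j=Uf_j/a_m$. Then $\mathbb E\|Vg\|_\star^2\le a_k^{-2}\le2m/\omega^2$, and this expectation lies in $[\frac12,m]$. ∎

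Let $N=nm$. Let $D$ be block diagonal with $n$ independent blocks $\frac12(I_m+me_ie_i^\top)$, where each $i$ is uniform in $[m]$. Thus $\mathbb ED=I$ and $\operatorname{tr}D=N$. A *planted matrix* $A\in\mathbb R^{J\times N}$ has one row $v\sim\mathcal N(0,D)$. Its other rows form an independent standard Gaussian matrix $G$.

**Lemma 3.** *There is an absolute $\iota>0$ such that the following holds for large $J$. Let $m,T\le J^\iota$ and $J\le N\le J^{1+\iota}$. If an algorithm adaptively requests $A^\top Az_1,\dots,A^\top Az_T$, then with probability at least $1-J^{-1/100}$ we have $|\langle v,z_t\rangle|\le J^{1/4}|z_t|$ for all $t$.*

*Proof.* We may take the algorithm deterministic and $Z=(z_1,\dots,z_T)$ orthonormal. Let $\Pi_Z$ project onto its span. Call a quantity *moderate* if it is $J^{O(\iota)}$, and *small* if it is at most $J^{-1/50+O(\iota)}$.

**Step 1) A null model.** Let $A$ be standard Gaussian, let $u$ be an independent uniform unit vector in $\mathbb R^J$, and put $v=A^\top u$. Reweighting by
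$$\ell(v)=\mathbb E_D\frac{d\mathcal N(0,D)}{d\mathcal N(0,I)}(v)$$
gives the planted law of $(A^\top A,v)$.

At step $t$, reveal $Az_t$ and $A^\top u_t$, where $U=(u_1,\dots,u_T)$ is the Gram–Schmidt basis of $AZ$. This transcript determines the answers. Put $B=A^\top U$. By successive Gaussian conditioning, the null law of $A$ given the transcript is that of $UB^\top+(I-UU^\top)\tilde A(I-\Pi_Z)$, with $\tilde A$ standard Gaussian. So the conditional law $\nu$ of $v$ is
$$v=Ba+r,\qquad a=U^\top u,\qquad r\mid a\sim\mathcal N\big(0,(1-|a|^2)(I-\Pi_Z)\big).$$
The matrix $Z^\top B$ is almost surely invertible, so $a$ and $r$ are linear functions of $v$.

Define $\Sigma=BB^\top/J+I-\Pi_Z$ and $S=\Sigma-I$. Then $\operatorname{rank}S\le2T$ and
$$S=\mathbb E[A^\top A/J-I\mid\text{transcript}]+\tfrac TJ(I-\Pi_Z).$$
The largest entry of $A^\top A/J-I$ has expected modulus $O(\sqrt{\log N/J})$. Outside a set of transcripts of small null probability, we therefore have $\max_{ij}|S_{ij}|\le J^{-3/8}$ and $\|B\|_2\le3\sqrt N$. Fix such a transcript. Then $\|S\|_2$ is moderate.

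Let $\mathcal G=\{|a|^2\le J^{-7/8},\ |r|\le\sqrt N+J^{1/4}\}$. On $\mathcal G$ we have $|\Pi_Zv|\le|Ba|\le J^{1/4}/2$. It suffices to prove $\int_{\mathcal G}\ell\,d\nu\ge1-\text{small}$.

**Step 2) Replacing $\nu$ by $\mathcal N(0,\Sigma)$.** Under the latter law, $a\sim\mathcal N(0,I/J)$ and $r\sim\mathcal N(0,I-\Pi_Z)$ are independent. Under $\nu$, with $\omega=|a|^2$, the density of $a$ is $\frac{\Gamma(J/2)}{\pi^{T/2}\Gamma((J-T)/2)}(1-\omega)^{(J-T-2)/2}$. Thus, on $\mathcal G$,
$$\log\frac{d\nu}{d\mathcal N(0,\Sigma)}\ge-\frac{CT^2}J-J\omega^2+\frac\omega2(N-T-|r|^2)-\omega^2|r|^2\ge-\text{small}.$$

**Step 3) Near-nilpotence.** Put $E=D-I$ and let $\Pi$ project onto the range of $S$. Let $\pi_b$ be the trace of the $b$-th diagonal block of $\Pi$. Write $E=E'+E''$, where $E'$ keeps the blocks with $\pi_b>J^{-1/4}$.

There are at most $2TJ^{1/4}$ such blocks, so the entrywise bound gives $\|E'SE'\|_2\le2m^3TJ^{-1/8}$. The blocks of $E''$ are independent and centered, so $\mathbb E_D\|\Pi E''\Pi\|_F^2\le2m^2TJ^{-1/4}$. Now expand $SESES=S(\Pi E\Pi)S(\Pi E\Pi)S$. Outside a set of $D$ of small probability,
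$$\|(SE)^3\|_2\le J^{-1/16+O(\iota)} .$$
For these $D$, all eigenvalues of $SE$ are small and at most $2T$ are nonzero. Hence $\det(I-SE)=1\pm\text{small}$. Moreover, $(I-SE)^{-1}=(I+SE+(SE)^2)(I-(SE)^3)^{-1}$ has moderate norm.

**Step 4) A Gaussian integral.** We have
$$Q:=\Sigma^{-1}+D^{-1}-I=\Sigma^{-1}(I-SE)D^{-1}.$$
This symmetric matrix stays invertible when $D$ is replaced by $I+tE$, $0\le t\le1$. It is therefore positive definite, and
$$\int_{\mathcal G}\frac{d\mathcal N(0,D)}{d\mathcal N(0,I)}\,d\mathcal N(0,\Sigma)=\det(I-SE)^{-1/2}\,\mathcal N(0,Q^{-1})(\mathcal G).$$
Since $Q^{-1}\Sigma^{-1}=D(I-SE)^{-1}$, we have $Q^{-1}\preceq J^{O(\iota)}\Sigma$. So $\mathbb E|a|^2\le J^{-1+O(\iota)}$ under $\mathcal N(0,Q^{-1})$. Also $Q^{-1}-D$ has rank at most $2T$ and moderate norm, so $\operatorname{tr}Q^{-1}\le N+J^{O(\iota)}$. Markov's inequality for $a$, Gaussian concentration for $|v|$, and $|r|\le|v|+|Ba|$ give $\mathcal N(0,Q^{-1})(\mathcal G)\ge1-\text{small}$. Average over $D$ and apply Step 2. ∎

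## C Proof of Theorem 1

Write $H=\nabla^2f(x)$, $\ell_t=\nabla^2f(y_t)+\lambda D_t$ and $\hat\ell_t=\nabla^2f_{\xi_t}(y_t)+\lambda D_t$. Put $\Lambda=3\varrho^3L$ and $g=3\varrho^3\gamma\le\Lambda$. Then $\|H\|_2,\|\ell_t\|_2\le\Lambda$. Let $\overline{\mathbb E}$ denote expectation averaged over $t\le T$.

**Step 1) Implementing the two learners.** We first show that polynomially many products achieve
$$\mathbb E\|S_t-P_t\|_1\le\gamma/(800\Lambda). \tag{3}$$
Let $\zeta$ be inverse-polynomially small. With probability at least $1-\zeta$, all $\|\hat\ell_s\|_2$ are at most $\Lambda+\sigma_H\sqrt{T/\zeta}$. On this range, Jackson's theorem approximates $y\mapsto\operatorname{clip}(\alpha y)$ within $\zeta/T$ by a polynomial of polynomial degree. This changes $W_t$ by at most $\zeta$ in operator norm. By Pinsker's inequality, it changes $P_t$ by $O(\zeta)$ in trace norm.

A Taylor polynomial then gives a symmetric $B$ that approximates the resulting $e^{W_t/2}$ with relative error $\zeta$. Put
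$$S_t=B^2\Big/\Big(1+\frac1k\sum_{i\le k}|Bg_i|^2\Big),\qquad k=\lceil\zeta^{-2}\rceil,$$
with fresh standard Gaussians $g_i$. One more application of $B$ samples $u_t$. The denominator has relative mean-square error $O(\zeta^2)$. For any $B$, Jensen's inequality gives $\mathbb E(\operatorname{tr}S_t)^2\le\mathbb E(k/\chi_k^2)^2\le C$, so the exceptional event contributes $O(\sqrt\zeta)$. This proves (3), and hence $\mathbb E|u_t|^2\le2$.

The set $\mathcal K$ lies in the trace-norm unit ball, and $\|D_t\|_2\le\varrho^2$. Follow-the-regularized-leader with a squared Schatten norm therefore has regret at most $C\varrho^2\sqrt{T\log 2d}\le T/2$. It uses no calls.

**Step 2) Bounding the regret of $P_t$.** For real $y$ we have $e^{-\operatorname{clip}(y)}\le1-y+y^2$ and $\operatorname{clip}(y)\le y+y^2$. Put $Z_t=1+\operatorname{tr}e^{W_t}$. The Golden–Thompson inequality gives
$$\log(Z_{t+1}/Z_t)\le\langle P_t,-\alpha\hat\ell_t+\alpha^2\hat\ell_t^2\rangle .$$
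Also $\log Z_{T+1}\ge u^\top W_{T+1}u$ whenever $|u|\le1$. Hence
$$\overline{\mathbb E}\langle P_t,\ell_t-\alpha\hat\ell_t^2\rangle\le\overline{\mathbb E}\,u^\top(\ell_t+\alpha\hat\ell_t^2)u+\frac{\log(d+1)}{\alpha T}. \tag{4}$$

Let $\mu=\max\{0,-\lambda_{\min}(H)\}$ and $e_t=\|\ell_t-H\|_2$. Since $e_t\le\varrho^3Ma|u_t|+\lambda\varrho^2$, we have $\mathbb Ee_t^2\le g^2$. From $H^2\preceq\Lambda(H+2\mu I)$ we obtain
$$\mathbb E_{\xi_t}\hat\ell_t^2\preceq2\Lambda\ell_t+\big(2\Lambda(e_t+2\mu)+2e_t^2+\sigma_H^2\big)I .$$
Put $X=\overline{\mathbb E}\langle P_t,\ell_t\rangle$ and $Y=\min_{|u|\le1}\overline{\mathbb E}\,u^\top\ell_tu\le0$. Testing a bottom eigenvector of $H$ shows $\mu\le g+|Y|$. So (4) yields
$$(1-2\alpha\Lambda)X\le(1-6\alpha\Lambda)Y+2\alpha(8\Lambda g+\sigma_H^2)+\frac{\log(d+1)}{\alpha T}.$$
The choices of $\alpha$ and $T$ give $X\le Y/2+\gamma/800$. With (3),
$$\overline{\mathbb E}\langle S_t,\ell_t\rangle\le Y/2+\gamma/400. \tag{5}$$

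**Step 3) Interpolating between Gaussians.** Let $F\in C^2$ have bounded Hessian. For independent $u\sim\mathcal N(0,S)$, $\hat u\sim\mathcal N(0,\hat S)$ and $b\sim\mathcal U(0,1)$, Gaussian integration by parts gives
$$\mathbb EF(u)-\mathbb EF(\hat u)=\tfrac12\mathbb E\big\langle\nabla^2F(\sqrt b\,u+\sqrt{1-b}\,\hat u),\,S-\hat S\big\rangle .$$
Take $F(u)=f(x+au)$ and $\hat S=0$. The output $z$ then satisfies
$$\mathbb Ef(x+z)-f(x)=\tfrac{a^2}2X_f,\qquad X_f:=\overline{\mathbb E}\langle\nabla^2f(y_t),S_t\rangle .$$
Next take $F=\phi$. Since $\hat S_t\in\mathcal K$, the definition of type 2 gives $\mathbb E\phi(\hat u_t)\le\tau^2+\frac12$. Put $\nu^2=\overline{\mathbb E}\|u_t\|^2$. The regret bound for $\hat S_t$ shows that every $\|u\|\le1$ satisfies
$$\overline{\mathbb E}\langle D_t,S_t\rangle\ge\overline{\mathbb E}\,u^\top D_tu+\nu^2/2-2\tau^2. \tag{6}$$

**Step 4) Proving the descent inequality.** Since $Y\le0$ and $D_t\succeq0$, (5) always gives $X_f\le\gamma/400$. Suppose $\operatorname{curv}(x)<-\gamma$, attained at $u$. Assumption 3 gives
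$$Y\le-\gamma+Ma\nu+\lambda\,\overline{\mathbb E}\,u^\top D_tu .$$
Insert this in (5) and subtract $\lambda$ times (6):
$$X_f-\frac\gamma{400}\le-\frac\gamma2+\frac{Ma\nu}2-\frac{\lambda\nu^2}2+2\lambda\tau^2\le-\frac\gamma2+\frac{M^2a^2}{8\lambda}+2\lambda\tau^2=-\frac\gamma4 .$$
So (1) holds with $\Gamma=a^2\gamma/8=\gamma^3/(128M^2\tau^2)$. Orthogonality of martingale increments gives $\varsigma^2=2\varrho^2a^2$. Apply Lemma 1 with $N_e=T$. ∎

## D Proof of Theorem 2

Put $H=\nabla^2f(x)$, $\zeta=(\gamma/(2d\kappa\varrho L))^C$, $q=\lceil C\log(d/\zeta)\rceil$ and $\lambda=c\gamma/(q\kappa)$. Call $v$ a *witness* if $v^\top Hv<-\lambda\|v\|^2$. Call a matrix $R$ *admissible* if
$$R\succeq\lambda I,\qquad-0.98R\preceq H\preceq(2L/\lambda)R .$$
Increasing $R$ preserves admissibility. We will either find a witness or shrink $R$ until it certifies $\operatorname{curv}(x)\ge-\gamma$.

**Step 1) Defining one run.** Use coordinates in which the current admissible $R$ is $I$, and express $H$, $\psi$ and $\|\cdot\|$ in them. Then $E=I+H\succeq I/50$. The Hessian noise $N$ satisfies $\mathbb EN^2\preceq s^2I$ with $s=\sigma_H/\lambda$. Take $n=\lceil Cq(L/\lambda+qs^2)\rceil$ and $\eta=q/n$. Below, $o(1)$ denotes a quantity made as small as desired by the choice of absolute constants.

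Let $B$ be a product of $n$ independent factors $I-\eta(H+N)$. Put $b=Bg$ with $g$ standard Gaussian. Starting from $v_0=0$, take $n$ proximal steps with fresh samples:
$$v_{j+1}+\eta\nabla\varphi_{j+1}(v_{j+1})=v_j-\eta\big((E+N_j)v_j-b\big),\qquad\varphi_j=\lambda\psi. \tag{7}$$
The run outputs the candidate $\bar v=\frac1n\sum_{j=1}^nv_j$ and the matrix $A=\frac\lambda n\sum_{j=1}^n\nabla^2\psi(v_j)$, where $\nabla^2\psi(0):=0$. Note that $A\succeq0$ and $\|A\|_{\rm op}\le\kappa\lambda$.

**Step 2) Bounding the error terms.** Put $W=I-\eta H\succeq I/2$ and $\Xi=\operatorname{tr}W^{2n}$. Then $\mathbb E\|B\|_F^2=\operatorname{tr}\mathcal T^n(I)$, where $\mathcal T(X)=WXW+\eta^2\mathbb E[NXN]$.

The second summand of $\mathcal T$ has norm at most $\eta^2s^2$ on every Schatten class, by positivity, self-adjointness and interpolation. By Hölder's inequality, a word in the expansion of $\mathcal T^n$ with $j$ copies of the first summand has trace at most $(\eta s)^{2(n-j)}\operatorname{tr}W^{2j}$. So $\mathbb E\|B\|_F^2\le\operatorname{tr}(W^2+\eta^2s^2I)^n\le e^{4q\eta s^2}\Xi$. Since $\mathbb EB=W^n$,
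$$\mathbb E|b-W^ng|^2=o(\Xi). \tag{8}$$

Now allow in (7) any random convex $\varphi_j\ge0$ with $\varphi_j(0)=0$, determined before $N_j$ is drawn. The proximal map does not increase length, so $\|v_{j+1}\|_{L^2}\le(1-\eta/100)\|v_j\|_{L^2}+\eta\|b\|_{L^2}$. Hence $\|v_j\|_{L^2}\le100\|b\|_{L^2}$.

Let $F_j(v)=\frac12v^\top Ev-\langle b,v\rangle+\varphi_j(v)$. Convexity and $\eta\|E\|_2\le\frac12$ give, for every $w$,
$$F_{j+1}(v_{j+1})-F_{j+1}(w)\le\frac{|v_j-w|^2-|v_{j+1}-w|^2}{2\eta}+\eta|N_jv_j|^2+\langle N_jv_j,w-v_j\rangle .$$
The vectors $N_jv_j$ are martingale differences, and $1/q$, $\eta s^2$ and $s/\sqrt n$ are $o(1)$. So every random $w$ with $\|w\|_{L^2}\le50\|b\|_{L^2}$ satisfies
$$\frac1n\sum_{j=1}^n\mathbb E[F_j(v_j)-F_j(w)]\le o(\Xi). \tag{9}$$

**Step 3) Differentiating the run.** Let $\mathcal W$ be the event that $\bar v$ is a witness. Suppose $\Pr(\mathcal W)\le\pi_0$, a small absolute constant. Put $X=\mathbb E\langle b,\bar v\rangle$.

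Off $\mathcal W$, we have $\frac12\bar v^\top E\bar v+\lambda\psi(\bar v)\ge\frac12|\bar v|^2$. So (9) with $w=0$ and Jensen's inequality give $\frac12\mathbb E|\bar v|^2\mathbf 1_{\mathcal W^c}\le X+o(\Xi)$. By (8) and Gaussian fourth moments, $\mathbb E|b|^2\mathbf 1_{\mathcal W}=o(\Xi)$. Therefore
$$X\le\mathbb E|b|^2+\tfrac14\mathbb E|\bar v|^2\mathbf 1_{\mathcal W^c}+o(\Xi),\qquad\text{so}\qquad X\le(2+o(1))\Xi .$$

For fixed samples, $v_j$ is Lipschitz in $g$. Let $v_j'$ be its derivative along an independent standard Gaussian $g'$. Almost surely, $v'_j$ obeys (7) with $b'=Bg'$ and $\varphi_j(v)=\frac\lambda2v^\top\nabla^2\psi(v_j)v$. This includes the set $\{v_j=0\}$, on which the derivatives of $v_j$ and $\nabla\psi(v_j)$ vanish almost everywhere.

Gaussian integration by parts gives $X=\mathbb E\langle b',\bar v'\rangle$. Apply (9) to $v'_j$ with $w=(E+A)^{-1}b'$. We obtain $\mathbb E\,b'^\top(E+A)^{-1}b'\le2X+o(\Xi)$. Since $g'$ is independent of $A$, (8) yields
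$$\mathbb E\operatorname{tr}\big(W^{2n}(E+A)^{-1}\big)\le5\operatorname{tr}W^{2n}. \tag{10}$$

**Step 4) Decreasing a potential.** Let $\omega(h)=(1-\eta h)^{2n}$. Define $\Psi(R)=\sum_i\omega(h_i)/(1+h_i)$, where $h_i$ are the eigenvalues of $R^{-1}H$.

Choose $u_i$ with $Hu_i=h_i^+(I+A)u_i$, orthonormal for $I+A$. Then $(E+A)^{-1}=\sum_iu_iu_i^\top/(1+h_i^+)$ and $h_i^+=u_i^\top Hu_i$. Also $0\le1-|u_i|^2=u_i^\top Au_i\le1+h_i^+$. Convexity of $\omega$ gives $\omega(h_i^+)\le u_i^\top\omega(H)u_i+1-|u_i|^2$. Divide by $1+h_i^+$, sum, and use (10):
$$\mathbb E\Psi(R+A)\le5\sum_i\omega(h_i)+d\le\tfrac12\Psi(R)+6d\,\omega(-0.9).$$
The last step splits the sum at $h_i=-0.9$.

A *phase* has $3q$ rounds. Each round makes $Cq$ independent runs, records their candidates, and adds the first run's $A$ to $R$. If some round has $\Pr(\mathcal W)>\pi_0$, then the first such round records a witness except with probability $\zeta/2$.

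Set the potential to zero after such a round. It starts below $50de^{2q}$, so its final expectation is at most $62d\,\omega(-0.9)$. Now $\omega(-0.96)\ge e^{q/20}\omega(-0.9)$. By Markov's inequality, except with probability $\zeta$, a phase records a witness or ends with $H\succeq-0.96R$. It increases $\|R\|_{\rm op}$ by at most $3q\kappa\lambda$.

**Step 5) Building the escape routine.** Let $H'=-\lambda H/(2L)$, which has no witness. Maintain $R\succeq\lambda I$ and $H,H'\succeq-0.98R$. These conditions make $R$ admissible for both matrices, and they hold for $R=2\varrho^2LI$.

Repeatedly run a phase for $H$, run a phase for $H'$, and replace $R$ by $\frac{96}{98}R+\lambda I$. After $O(\log(2\varrho L/\lambda))$ repetitions, $\|R\|_{\rm op}\le Cq\kappa\lambda\le\gamma$. Thus, if $\operatorname{curv}(x)<-\gamma$ and no phase fails, a witness has been recorded.

Scale each nonzero candidate to $\|v\|=1$. Estimate $v^\top Hv$ within $\lambda/4$ by a median of means, using $O(q(1+s^2))$ samples. If some estimate is at most $-3\lambda/4$, return $\pm(\lambda/M)v$ with a random sign. Otherwise return $0$.

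With correct estimates, a nonzero step gains at least $\lambda^3/(4M^2)-\lambda^3/(6M^2)$ on average over the sign. In every case it loses at most $L\lambda^2/(2M^2)$. By the choice of $\zeta$, (1) holds with $\Gamma=\lambda^3/(12M^2)$. Smoothness of $\psi$ gives $\varsigma^2=\kappa\lambda^2/M^2$. Apply Lemma 1 with $N_e=\tilde O(L/\lambda+\sigma_H^2/\lambda^2)$. ∎

## E Proof of Theorem 3

Rescale $x$ and $f$ so that $x_0=0$, $\gamma=1/10$, and $M$ is a large absolute constant. The hypotheses then give $L,\Delta\ge C$ and $\sigma_H\le\sigma_g$. Take $V,m,w$ from Lemma 2. We must prove a bound of order $w^2\Delta(1+\sigma_H^2)$.

By John's theorem, $Y$ has a Euclidean norm $|\cdot|_0$ between $\|\cdot\|_Y/\sqrt{d_0}$ and $\|\cdot\|_Y$. Use the structure $|x_b|^2=\frac12(|V^\top x_b|^2+|x_b|_0^2)$. For $x\in Y^n$, write $y=(V^\top x_b)_b\in\mathbb R^N$. Then $|y|\le\|x\|$ and $|y|\le\sqrt2|x|$. For $\ell_p^m$ and Schatten-$p$ with $p\le2$, one may instead take $V$ to be the identity or the diagonal embedding.

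Put $K=\lfloor cw^2\Delta\rfloor$ and $R=C(wK+\varrho\epsilon)$. Let $J$ be the least integer with $N\le J^{1+\iota}$. If the exponent $c$ in the theorem is small, then $d_0$, $w$, $K$, $R$ and the call budget are all at most $J^{\iota/100}$. Here $o(1)$ refers to $J\to\infty$.

**Step 1) Choosing the matrices.** Take independent planted matrices $A_1,\dots,A_K$, with special rows $v_k$ and Gaussian parts $G_k$. Define
$$\alpha_k=\frac{wG_ky}{\sqrt N},\qquad\beta_k=\frac{\langle v_k,y\rangle}{\sqrt N},\qquad q_k=|\alpha_k|^2+w^2\beta_k^2=\frac{w^2|A_ky|^2}N .$$
With probability $1-o(1)$, the following hold.

- (a) For all $x$, $|(\alpha,w\beta)|\le Cw|x|$ and $|(\alpha,\beta)|\le C\|x\|$.
- (b) For each $k$, some $x^{(k)}$ with $\|x^{(k)}\|\le1$ has $\beta_k(x^{(k)})\ge\frac13$ and $|\alpha(x^{(k)})|\le J^{-\iota/4}$.

For (a), the stacked $G_k$ have Euclidean operator norm $O(\sqrt N)$. So do the stacked $v_k$, since their normalized Gram matrix has mean $I$ and entrywise variance $O(m/N)$. Chevet's inequality gives, for the stacked Gaussian matrix $G$,
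$$\mathbb E\sup_{\|x\|\le1}|Gy|\le\sqrt{KJ}+\mathbb E\sup_{\|x\|\le1}\langle g,y\rangle\le2\sqrt N/w .$$
Gaussian concentration completes (a).

For (b), let $i$ be the large-variance coordinate of $v_k$ in block $b$. Choose a unit $u_b\in Y$ with $\langle Ve_i,u_b\rangle\ge2^{-1/2}$. Given these indices, the variables $\langle v_{k,b},V^\top u_b\rangle$ are independent centered Gaussians with variance in $[m/4,m]$. Put $x_b^{(k)}=\pm u_b/\sqrt n$, with the signs that make them positive. Chebyshev's inequality gives $\beta_k\ge\frac13$. Since $x^{(k)}$ is independent of $G$, we have $\mathbb E|\alpha(x^{(k)})|^2\le w^2KJ/N$, and Markov's inequality completes (b).

**Step 2) Constructing the objective.** Fix smooth nondecreasing functions $\Psi$ and $\Phi$. Let $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$. Let $\Phi(t)=t$ for $t\le2$, and let $\Phi$ be constant on $[3,\infty)$. Put $\chi=1-\Psi$ and, with $q_0=2$,
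$$\Theta(q)=-\sum_{k=1}^K\Psi(q_{k-1})\Phi(q_k).$$
For $q\ge0$, all partial derivatives of $\Theta$ are nonpositive. The first $k\ge1$ with $q_k\le2$ has $\partial_k\Theta\le-1$.

With $a=(|\alpha_k|^2)_k$ and $\theta=1/(2w^2)$, define
$$F_1=\frac{\Theta(q)}{w^2},\qquad F_0=\frac{\Theta(a)}{w^2}+\chi(|\beta|^2)\sum_k\partial_k\Theta(a)\beta_k^2,\qquad F=F_0+\chi\Big(\frac{|\beta|^2}{\theta^2}\Big)(F_1-F_0).$$
Each summand of the two sums in $F_0$ involves at most three consecutive blocks, and has bounded derivatives when $|\beta|^2\le2$. On that set, the second sum and its gradient are bounded. So the derivatives of $F_0$ in $(\alpha,\beta)$ of orders two to four have bounded operator norms.

The derivatives of $F_1-F_0$ up to order three vanish at $\beta=0$, and its fourth derivative is $O(w^2)$. The last term of $F$ therefore has $j$-th derivative $O(w^2\theta^{4-j})=O(1)$ for $j\le3$. Also $F(0)=0$, $|F|\le C(1+K/w^2)$ and $|\nabla_{\alpha,\beta}F|\le C\sqrt K$.

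Set
$$f(x)=\chi(|x|^2/R^2)\,F+|x|^2/20 .$$
By (a) and the choices of $K$ and $R$, this function satisfies Assumptions 2 and 3. If $|x|\ge R$, then $\|\nabla f(x)\|_\star\ge(R/10-CwK)/\varrho>\epsilon$.

Now suppose $|x|<R$, $|\beta|<\theta$ and $q_K<\frac14$. Then $F=F_1$ near $x$, and some $k$ has $\partial_k\Theta(q)\le-1$. Let dots denote derivatives along $x^{(k)}$. If also $|\beta|\le J^{-1/5}$, then (a) and (b) give $|\dot q|\le2|\alpha||\dot\alpha|+2w^2|\beta||\dot\beta|=o(1)$. Therefore
$$\operatorname{curv}(x)\le-2\dot\beta_k^2+C|\dot q|^2+\tfrac1{10}\le-\tfrac29+\tfrac1{10}+o(1)<-\gamma. \tag{11}$$

**Step 3) Constructing the samples.** Define
$$h(q)=-\sum_k\Psi(q_{k-1})\Phi(q_k)\,\chi\Big(1+\sum_{l\ge k}\Psi(4q_l)\Big).$$
Term $k$ is supported where $q_{k-1}\ge1$ and $q_l\le\frac12$ for all $l\ge k$. These sets are disjoint. Since $(\Psi')^2\le C\Psi$, the function $h$ and its first two derivatives in $(\alpha,w\beta)$ are bounded.

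For $\xi\sim\operatorname{Bernoulli}(p)$, set
$$f_\xi=f+(\xi/p-1)\,\chi(|x|^2/R^2)\,h(q)/w^2 .$$
By (a), Assumption 1 holds with $1/p=1+c\sigma_H^2$.

Suppose $|\beta|<\theta$ and $q_l<\frac14$ for all $l>j$. Near such a point,
$$f_\xi=\chi(|x|^2/R^2)\,w^{-2}\big[\Theta+(\xi/p-1)h\big](q_1,\dots,q_{j+\xi},0,\dots,0)+|x|^2/20. \tag{12}$$
Indeed, the terms beyond $j+1$ vanish, and term $j+1$ cancels when $\xi=0$. Indices above $K$ are ignored.

**Step 4) Simulating the method.** Run the method against an oracle that represents each sample by the right side of (12), where $j$ counts the earlier samples with $\xi=1$. Treat the output as one more sample point. Points with $|x|\ge\sqrt2R$ are answered correctly, so consider the others.

Condition on all the $\xi$'s. Each point is then independent of $A_l$ for $l>j$, so $\mathbb Eq_l\le4w^2R^2J/N$. By Markov's inequality and a union bound, all these $q_l$ are below $\frac14$ with probability $1-o(1)$.

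The simulation accesses each $A_k$ only through one product with $A_k^\top A_k$ per call. Apply Lemma 3 for each $k$, treating the other matrices as internal randomness. With probability $1-o(1)$, every point has
$$|\beta|\le2R\sqrt K\,J^{1/4}/\sqrt N\le J^{-1/5}<\theta .$$
On these events, (12) shows by induction that the simulated and true runs coincide.

If the method uses at most $K/(10p)$ samples, then $j<K$ at the output with probability at least $0.9$. The output then has a large gradient or satisfies (11). So, for some choice of matrices obeying (a) and (b), the method fails with probability above $1/2$. Finally, $K/(10p)\ge cw^2\Delta(1+\sigma_H^2)$. ∎

## F Proof of Corollary 4

The upper bound follows from Theorem 1, (2) and $\varrho\le\sqrt{2d_0}$. Theorem 3 gives the second term of the lower bound.

For the first term we use Chen et al. (2026, Theorem 4.2). For fixed positive parameters, it shows that every successful randomized method needs $\tilde\Omega(\epsilon^{-3})$ samples in a Euclidean space of polynomial dimension. This holds even if each sample returns its full Hessian, and the instances satisfy Assumptions 1–3. Composing them with $x\mapsto(\langle Ve_1,x_b\rangle)_b$ transfers the bound to $Y^n$, changing the parameters by constant factors.

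Without a limit on calls, average $1+O(\sigma_H^2\gamma^{-2}\log 2d)$ full sample Hessians to obtain $\hat H$. The noncommutative Khintchine inequality gives $\mathbb E\|\hat H-\nabla^2f(x)\|_2\le\gamma/400$. Let $v$ minimize $v^\top\hat Hv$ over $\|v\|\le1$, and return $\pm rv$ with $r=\gamma/(100M)$. The expected change of $f$ is at most $\frac{r^2}2(\operatorname{curv}(x)+\gamma/120)$. Apply Lemma 1 with $\Gamma=r^2\gamma/2$ and $\varsigma=\varrho r$, and then use (2). ∎
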